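# Learning from Randomly Collected Data: When Is Mean Estimation Enough?

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the model of randomly collected data, a known random process selects a sample and a target from a population whose values are arbitrary. Chen, Valiant and Valiant asked which processes permit estimation or learning, and showed that a guarantee for mean estimation carries over to linear regression. We determine when it carries over to agnostic classification.

For every hypothesis class, we find the largest minimax excess risk among processes with a given mean estimation error, up to a universal constant. It is an approximate factorization norm of the class. Consequently, for growing targets, learning and mean estimation are possible under the same processes exactly when the class can be represented with a positive margin. When the target is the whole population, we show that proper learning is polynomially equivalent to learning with statistical queries. Finite VC dimension is not sufficient in either case.

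## 1. Introduction

We want to learn a classifier when nothing is assumed about the data and all randomness comes from the way they were collected. Chen, Valiant and Valiant (2020) formalized this situation. A population carries fixed, unknown values, and a known process $P$ draws a sample set $A$ and a target set $B$. The values on $A$ are revealed, and the task concerns the values on $B$. The model covers importance sampling, snowball sampling and prediction of the future from the past.

Those authors asked which processes make estimation or learning possible for worst-case data. They gave an efficient algorithm for estimating means, which Brown-Cohen (2021) made faster. They also showed that a process under which bounded means can be estimated with error $\varepsilon$ supports least squares regression, at a cost polynomial in the dimension.

For classification with $k$ hypotheses, the same reduction gives excess risk $\varepsilon\sqrt k$. Under independent sampling, the excess risk is $O(\varepsilon\sqrt d)$, where $d\le\log_2k$ is the VC dimension. These bounds are exponentially far apart. To our knowledge, it was not known which is correct for general processes, or whether a process that estimates means must support learning of every VC class.

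This paper answers both questions. First, for every class, we determine the worst excess risk over processes with mean estimation error $\varepsilon$, up to a universal constant and with no logarithmic factor. The bound $\varepsilon\sqrt k$ turns out to be sharp. Second, we show that learning is equivalent to mean estimation exactly for the classes that have a positive margin. Third, when the target is the whole population, we prove that proper learning is polynomially equivalent to statistical query (SQ) learning. Finally, we exhibit classes of VC dimension three that cannot be learned even from noiseless labels.

Most of our lower bounds come from one construction. It takes a random perturbation of a distribution that no fixed test detects, and turns it into a process that is fully known to the learner. The population is a high-dimensional product, and the data are stored in one unknown coordinate. The accuracy of the sample mean survives the product, while knowledge of the process becomes useless.

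Three other lines of work are related. The first concerns particular processes. Clémençon, Bertail and Papa (2016) studied learning under specific survey designs, Adams and Nobel (2010) studied ergodic sampling, and Qiao and Valiant (2019, 2021) studied prediction over a chosen time window. The second is design-based minimax theory, which treats means and causal effects (Aronow and Lopatto, 2026; Kandiros, Harshaw and Sävje, 2026). The third, and the closest in technique, is local differential privacy. Kasiviswanathan et al. (2011) related it to statistical queries, and Daniely and Feldman (2019) related its noninteractive form to margins. Edmonds, Nikolov and Ullman (2020) and Edmonds, Nikolov and Pitassi (2022) characterized noninteractive agnostic learning by approximate factorization norms, and we follow their way of turning a dual certificate into hard distributions. In those models, the learner sees examples through a noisy channel. Our learner sees arbitrarily many examples exactly.

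Section 2 reviews the model and the complexity measures. Section 3 treats general processes, and Section 4 treats fixed targets. Section 5 gives special cases, and Section 6 states what remains open. Proofs are in the Appendix.

## 2. Preliminary: Randomly collected data

### 2.1 Processes and mean estimation

A *process* $P$ is a distribution over pairs $(A,B)$ of nonempty subsets of a finite population $I$. It has a *fixed target* if $B=I$ always. For $\varphi\in[-1,1]^I$, let $\varphi_A$ be the restriction to $A$, and let $\bar\varphi_B$ be the average over $B$.

**Definition 1 (Mean estimation error).** The error of $P$ is
$$
\mathrm{err}(P)=\inf_T\ \sup_{\varphi\in[-1,1]^I}\Big(\mathrm E_P\big[(T(A,B,\varphi_A)-\bar\varphi_B)^2\big]\Big)^{1/2},
$$
where $T$ ranges over all estimators. The error of a particular estimator is the corresponding supremum.

### 2.2 Factorization norm and margin

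Let $X$ be a feature space and $H\subseteq\{\pm1\}^X$ a class with at least two members. The space $X$ is finite except in Theorem 2. We identify $H$ with the matrix $H(h,x)=h(x)$.

The *factorization norm* $\gamma_2(M)$ of a matrix is the minimum of $\max_h\|u_h\|\cdot\max_x\|v_x\|$ over representations $M(h,x)=\langle u_h,v_x\rangle$. We write $\|M\|_\infty$ and $\|M\|_1$ for the maximum and the sum of the absolute entries.

**Definition 2 (Approximate factorization norm).** For $\varepsilon>0$, let
$$
\Gamma_H(\varepsilon)=\min_M\big\{\|H-M\|_\infty+\varepsilon\,\gamma_2(M)\big\}.
$$

The class has *margin* $\theta$ if there are vectors in the unit ball of a Hilbert space with $h(x)\langle u_h,v_x\rangle\ge\theta$ for all $h$ and $x$. The *margin complexity* $\mathrm{mc}(H)$ is the reciprocal of the best margin. If $\|H-M\|_\infty=\alpha<1$, then $\gamma_2(M)\ge(1-\alpha)\,\mathrm{mc}(H)$. Hence
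$$
\min\{1,\varepsilon\,\mathrm{mc}(H)\}\le\Gamma_H(\varepsilon)\le\min\{1,\varepsilon\,\gamma_2(H)\}.\tag{2.1}
$$

### 2.3 Excess risk and statistical queries

Put $Z=X\times\{\pm1\}$. For a distribution $D$ on $Z$, write $D\varphi$ for the mean of $\varphi$, and let $c_D(f)=\mathrm E_D[yf(x)]$. A classifier $f$ has misclassification rate $(1-c_D(f))/2$, so its excess risk is
$$
\mathrm{exc}_D(f)=\tfrac12\Big(\sup_{h\in H}c_D(h)-c_D(f)\Big).
$$

An *SQ learner* with tolerance $\tau$ (Kearns, 1998) adaptively submits functions $\varphi:Z\to[-1,1]$ and receives numbers within $\tau$ of $D\varphi$. It has excess risk $\alpha$ if its output satisfies $\mathrm E\,\mathrm{exc}_D(f)\le\alpha$ for every $D$ and all valid answers. A learner is *proper* if its output lies in $H$. Running time is not restricted anywhere in this paper.

## 3. Learning under general processes

### 3.1 Setting

A data set is an arbitrary $z\in Z^I$, with $z_i=(x_i,y_i)$. A learner knows $P$, observes $(A,B,z_A)$, and outputs a classifier $f$, possibly at random. It sees neither features nor labels outside $A$. Let $D_B$ be the empirical distribution of the examples in $B$. For a set $\mathcal F$ of permitted outputs, define
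$$
R_{\mathcal F}(P,H)=\inf_{\text{learners}}\ \sup_{z\in Z^I}\ \mathrm E\,\mathrm{exc}_{D_B}(f).
$$
We write $R$ when every classifier is permitted, and $R_{\rm pr}$ when $\mathcal F=H$. The benchmark is the best hypothesis on the realized target, as in the regression problem of Chen, Valiant and Valiant (2020) and in Qiao and Valiant (2021).

### 3.2 The optimal rate

Our learner uses a mean estimator $T$ as a black box. Take a minimizer $M$ in Definition 2, and factor it with $\|u_h\|\le\gamma_2(M)$ and $\|v_x\|=1$. Unit length can be arranged by adding a coordinate. For a standard Gaussian vector $g$, put $\varphi^g_i=\mathrm{sign}\langle g,y_iv_{x_i}\rangle$. The learner computes
$$
\hat v=\sqrt{\pi/2}\ \mathrm E_g\big[g\,T(A,B,\varphi^g_A)\big],\qquad \hat h\in\arg\max_{h\in H}\langle u_h,\hat v\rangle.\tag{3.1}
$$

**Theorem 1 (Rate under general processes).** *For every $H$ and $0<\varepsilon\le1$,*
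$$
\frac1{24}\,\Gamma_H(\varepsilon)\ \le\ \sup_{\mathrm{err}(P)\le\varepsilon}R(P,H)\ \le\ \sup_{\mathrm{err}(P)\le\varepsilon}R_{\rm pr}(P,H)\ \le\ \sqrt{\frac\pi2}\ \Gamma_H(\varepsilon).
$$
*For every integer $m\ge3/\varepsilon^2$, the lower bound still holds over processes with $|A|=|B|=m$ under which the ordinary sample mean has error at most $\varepsilon$.*

Two features of the theorem deserve comment. First, the lower bound holds for arbitrarily large samples and for learners designed for the particular process. Second, improper learning improves the worst-case rate by at most a constant factor.

### 3.3 Equivalence of learning and estimation

We can now identify the classes for which learning and estimation are possible under the same processes. A sequence of processes has *growing targets* if the smallest possible size of $B$ tends to infinity.

**Theorem 2 (Characterization by margins).** *Let $X$ be arbitrary. Every process satisfies*
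$$
\mathrm{err}(P)^2\le16\big(R(P,H)+\mathrm E|B|^{-1/2}\big).\tag{3.2}
$$
*Moreover, the following are equivalent.*

1. *$H$ has a positive margin.*
2. *For every sequence $(P_t)$ with growing targets, $R(P_t,H)\to0$ if and only if $\mathrm{err}(P_t)\to0$.*

*If $H$ has no positive margin, some sequence with growing targets has $\mathrm{err}(P_t)\to0$ and $R(P_t,H)\ge1/25$ for all $t$.*

Thus margin complexity plays the role that VC dimension plays under independent sampling.

## 4. Learning with a fixed target

The hard processes in Theorem 1 have random targets. In survey sampling, the target is usually the whole population. A learner can then reuse its sample for a sequence of adaptively chosen means, and the characterization changes.

### 4.1 Proper learners

**Theorem 3 (Equivalence with statistical queries).** *There are universal constants $c,C>0$ with the following properties.*

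*(a) If $H$ has an SQ learner with outputs in $\mathcal F$, excess risk $\alpha$, tolerance $\tau$ and $Q$ queries, then every fixed-target process satisfies*
$$
R_{\mathcal F}(P,H)\le\alpha+\frac{Q\,\mathrm{err}(P)}{2\tau}.
$$

*(b) Let $d$ be the VC dimension of $H$, let $0<\alpha\le1$, and let $0<\varepsilon\le\alpha/2$. Suppose that $R_{\rm pr}(P,H)<c\alpha^3/d$ for every fixed-target process with $\mathrm{err}(P)\le\varepsilon$. Then $H$ has a proper SQ learner with excess risk $\alpha$, tolerance $\varepsilon/5$ and at most $C\varepsilon^{-6}\log^2|Z|$ queries.*

**Corollary 1 (Polynomial learnability).** *Let $H_n$ be classes on $\{0,1\}^n$ whose VC dimension is polynomial in $n$. The following are equivalent.*

1. *For some polynomial $p$, every fixed-target process with $\mathrm{err}(P)\le1/p(n,1/\alpha)$ has $R_{\rm pr}(P,H_n)\le\alpha$.*
2. *$H_n$ has proper SQ learners with excess risk $\alpha$ whose query count and inverse tolerance are polynomial in $n$ and $1/\alpha$.*

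SQ lower bounds ordinarily restrict only one family of algorithms. By Corollary 1, they become information-theoretic lower bounds for proper learning from randomly collected data.

### 4.2 Unrestricted learners

Improper learners also fail under accurate fixed-target processes. The hypothesis of part (a) below says that the SQ dimension of Blum et al. (1994), in its usual normalization, is at least $k$.

**Theorem 4 (Lower bounds for all learners).**

*(a) Suppose that $h_1,\dots,h_k\in H$, with $k\ge2$, satisfy $|\mathrm E_\mu[h_ih_j]|\le1/k$ for all $i\ne j$ and some distribution $\mu$ on $X$. Then some fixed-target process has $\mathrm{err}(P)\le k^{-1/2}$ and $R(P,H)\ge2^{-12}$.*

*(b) Let $q$ be a prime power, and let $H$ consist of the $\pm1$ indicators of affine planes in $\mathbb F_q^6$. Its VC and Littlestone dimensions equal three. Let $B=I=\mathbb F_q^2$, and let $A$ be a uniformly random affine line. Then $\mathrm{err}(P)\le(q+1)^{-1/2}$. However, every learner has expected misclassification rate at least $1/2-1/q$ on some data set that a member of $H$ labels perfectly.*

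For example, parities on $n$ bits can be learned from $O(n)$ independent examples. By part (a), they cannot be learned under a process that estimates every bounded mean with error $2^{-n/2}$.

## 5. Special cases

Here $\asymp$ denotes equality up to universal constants.

**Corollary 2 (Finite classes and thresholds).** *Let $0<\varepsilon\le1$ and $k,N\ge2$. Then*
$$
\sup_{|H|\le k}\ \sup_{\mathrm{err}(P)\le\varepsilon}R(P,H)\asymp\min\{1,\varepsilon\sqrt k\}.
$$
*For thresholds on $N$ ordered points,*
$$
\sup_{\mathrm{err}(P)\le\varepsilon}R(P,H)\asymp\min\{1,\varepsilon\log N\}.
$$

The next example shows that random targets can require exponentially more accuracy than fixed targets.

**Corollary 3 (Halfspaces).** *Let $H$ be the class of halfspaces restricted to at most $N$ points of $\mathbb R^3$, with $N\ge2$. There are universal constants $c,C>0$ such that the following hold.*

*(a) For $0<\alpha\le1/2$, every fixed-target process with $\mathrm{err}(P)\le\alpha^C/\log N$ has $R_{\rm pr}(P,H)\le2\alpha$.*

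*(b) For infinitely many $N$, there are a point set and a process with $\mathrm{err}(P)\le N^{-c}$ and $R(P,H)\ge1/25$.*

## 6. Summary

Accurate mean estimation guarantees agnostic learning exactly for margin classes, at the rate $\Gamma_H(\varepsilon)$. With a fixed target, it guarantees proper learning exactly when statistical queries suffice, up to polynomial factors.

Two questions are not settled here. For improper learners with a fixed target, Theorems 3(a) and 4 give upper and lower bounds but no characterization. For a class without a margin, we do not describe which individual processes permit learning.

## Appendix: Proofs

### S1. Auxiliary lemmas

Let $(U,V)$ be a pair of random distributions on $Z$ that takes finitely many values. For $0\le\rho\le1$, call the pair *$\rho$-close* if
$$
\mathrm E[V\mid U]=U,\qquad \mathrm E(V\varphi-U\varphi)^2\le\rho^2\,\mathrm E\,\mathrm{var}_U(\varphi)\quad\text{for all }\varphi:Z\to\mathbb R.
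$$
For nonrandom $U$, the next lemma follows from the tensorization of maximal correlation (Witsenhausen, 1975). We also need random $U$.

**Lemma 1 (Products).** *If $(U_l,V_l)$, $l\le L$, are independent $\rho$-close pairs, then every $\varphi:Z^L\to[-1,1]$ satisfies*
$$
\mathrm E\big[\big((\otimes_lV_l)\varphi-(\otimes_lU_l)\varphi\big)^2\big]\le\rho^2.
$$

*Proof.* Regard distributions as column vectors, and put $\Delta_l=V_l-U_l$. Define the positive semidefinite matrices
$$
M_l=\mathrm E\,\Delta_l\Delta_l^\top,\qquad N_l=\mathrm E\,U_lU_l^\top,\qquad C_l=\mathrm{diag}(\mathrm EU_l)-N_l.
$$
Closeness gives $M_l\preceq\rho^2C_l$ and $\mathrm E\,\Delta_lU_l^\top=0$.

Expand $\otimes V_l-\otimes U_l$ as a sum over nonempty sets $J\subseteq[L]$. The term for $J$ has the factor $\Delta_l$ for $l\in J$ and $U_l$ otherwise. Distinct terms have zero cross moment, because some coordinate contributes $\mathrm E\,\Delta_lU_l^\top$ or its transpose. Tensor products preserve the order of positive semidefinite matrices. With each factor kept in its own coordinate, the second moment matrix is therefore
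$$
\sum_{J\ne\emptyset}\bigotimes_{l\in J}M_l\bigotimes_{l\notin J}N_l\ \preceq\ \rho^2\sum_J\bigotimes_{l\in J}C_l\bigotimes_{l\notin J}N_l=\rho^2\bigotimes_l\mathrm{diag}(\mathrm EU_l).
$$
The last matrix is diagonal and nonnegative, with trace $\rho^2$. ∎

The next lemma builds the processes. Storing the data in one coordinate of a product is in the spirit of dictatorship tests (see Raghavendra, 2008).

**Lemma 2 (Processes from close pairs).** *Fix $m\ge1$, $\eta>0$ and an output class $\mathcal F$. Below, $F$ ranges over all maps $Z^m\to\mathcal F$.*

*(a) Let $(U,V)$ be $\rho$-close. Given the pair, draw $a\sim U^m$ and $b\sim V^m$ independently, and let $\hat b$ be the empirical distribution of $b$. There is a process with $|A|=|B|=m$ under which the sample mean has error at most $(\rho^2+2/m)^{1/2}$, and*
$$
R_{\mathcal F}(P,H)\ge\min_F\mathrm E\,\mathrm{exc}_{\hat b}(F(a))-\eta.
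$$

*(b) Let $\theta$ be a random element of a finite set $\Theta$. For each value of $\theta$, let $(U_\theta,V_\theta)$ be $\rho$-close with $U_\theta$ nonrandom. Draw $\theta$, then $V_\theta$, and then $a\sim V_\theta^m$. There is a fixed-target process under which the sample mean has error at most $(\rho^2+1/m)^{1/2}+\eta$, and*
$$
R_{\mathcal F}(P,H)\ge\min_F\mathrm E\,\mathrm{exc}_{U_\theta}(F(a))-\eta.
$$

*Proof.* (a) Let $I=[m]\times Z^L$. Draw $L$ independent copies $(U_l,V_l,a_l,b_l)$, and set
$$
A=\{(k,(a_{1k},\dots,a_{Lk})):k\le m\},\qquad B=\{(k,(b_{1k},\dots,b_{Lk})):k\le m\}.
$$
For $\varphi\in[-1,1]^I$, put $\psi(\zeta)=m^{-1}\sum_k\varphi(k,\zeta)$. Given all the pairs, $\bar\varphi_A$ and $\bar\varphi_B$ are independent. Their means are $(\otimes U_l)\psi$ and $(\otimes V_l)\psi$, and each has variance at most $1/m$. Lemma 1 gives the error bound for every $L$.

The $l$th data set assigns the example $\zeta_l$ to the unit $(k,\zeta)$. On this data set, the revealed examples are $a_l$ and the target distribution is $\hat b_l$. Once $(A,B)$ and the learner's random choices are fixed, the learner is a single map $F$, which is the same for all $l$. Averaging over the $L$ data sets gives
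$$
R_{\mathcal F}(P,H)\ge\mathrm E\min_F\frac1L\sum_{l=1}^L\mathrm{exc}_{\hat b_l}(F(a_l)).
$$
The set of maps $F$ is finite and does not depend on $L$. By the law of large numbers and bounded convergence, the right side tends to $\min_F\mathrm E\,\mathrm{exc}_{\hat b}(F(a))$. Take $L$ large.

(b) Use coordinates $(\theta,l)\in\Theta\times[L]$. For each coordinate, independently draw a copy $V_{\theta l}$ of $V_\theta$ and then $a_{\theta l}\sim V_{\theta l}^m$. Let $\Omega=Z^{\Theta\times[L]}$, $U^*=\otimes_{\theta,l}U_\theta$ and $V^*=\otimes_{\theta,l}V_{\theta l}$.

Choose a finite set $J$ and a surjection $\chi:J\to\Omega$ such that the image $\hat U$ of the uniform distribution satisfies $\|\hat U-U^*\|_1\le\eta/2$. Let $B=I=[m]\times J$. The $k$th sampled unit is $(k,j)$, where $j$ is uniform among the preimages of $(a_{\theta lk})_{\theta,l}$.

For $\varphi\in[-1,1]^I$, let $\psi(\zeta)$ be its average over $[m]\times\chi^{-1}(\zeta)$. The population mean is $\hat U\psi$, which is within $\eta/2$ of $U^*\psi$. Given $V^*$, the sample mean has expectation $V^*\psi$ and variance at most $1/m$. Lemma 1 again gives the error bound.

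The data set $(\theta,l)$ assigns $\chi(j)_{\theta l}$ to the unit $(k,j)$. Its target distribution is within $\eta/2$ of $U_\theta$ in $\ell_1$, which changes every excess risk by at most $\eta/2$. As in (a),
$$
R_{\mathcal F}(P,H)\ge\mathrm E\min_F\sum_\theta\Pr(\theta)\,\frac1L\sum_l\mathrm{exc}_{U_\theta}(F(a_{\theta l}))-\frac\eta2.
$$
Taking $L$ large finishes the proof. ∎

Write $D^\flat$ for the distribution obtained from $D$ by reversing labels, and call $D$ *symmetric* if $D^\flat=D$. In the next construction, the sample displays $K$ patterns, of which only one is present in the population.

**Lemma 3 (Decoys).** *Let $G$ be a random distribution on $Z$ that takes finitely many values and has the same law as $G^\flat$. Suppose that $\mathrm{var}(G\varphi)\le\sigma^2\nu(\varphi^2)$ for all $\varphi$, where $\sigma\le1$ and $\nu$ is a symmetric distribution. Let $G_1,\dots,G_K$ be independent copies of $G$. For every $\eta>0$, some fixed-target process has $\mathrm{err}(P)\le\sigma/\sqrt{2K}+\eta$ and*
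$$
R_{\mathcal F}(P,H)\ge\frac1{4K}\Big(\mathrm E\max_{h\in H}c_G(h)-\mathrm E\max_{f\in\mathcal F}\frac1K\sum_{k=1}^Kc_{G_k}(f)\Big)-\eta.
$$

*Proof.* The mean $\bar G=\mathrm EG$ is symmetric. Take $\theta=G_1$ and
$$
U_\theta=\frac\nu2+\frac{G_1+(K-1)\bar G}{2K},\qquad V_\theta=\frac\nu2+\frac{G_1+\dots+G_K}{2K}.
$$
Fix $\theta$. Then $\mathrm EV_\theta=U_\theta$. In checking closeness, we may subtract a constant from $\varphi$ so that $U_\theta\varphi=0$. Since $\nu\le2U_\theta$,
$$
\mathrm E(V_\theta\varphi-U_\theta\varphi)^2=\frac{K-1}{4K^2}\,\mathrm{var}(G\varphi)\le\frac{\sigma^2}{4K}\,\nu(\varphi^2)\le\frac{\sigma^2}{2K}\,\mathrm{var}_{U_\theta}(\varphi).
$$
Thus the pair is $\sigma/\sqrt{2K}$-close.

Every classifier has zero correlation under a symmetric distribution, so
$$
\mathrm{exc}_{U_\theta}(f)=\frac1{4K}\Big(\max_hc_{G_1}(h)-c_{G_1}(f)\Big).
$$
The conditional law of $a\sim V_\theta^m$ is invariant under permutations of $G_1,\dots,G_K$. Hence every $F$ satisfies
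$$
\mathrm E\,c_{G_1}(F(a))=\mathrm E\,\frac1K\sum_kc_{G_k}(F(a))\le\mathrm E\max_{f\in\mathcal F}\frac1K\sum_kc_{G_k}(f).
$$
Apply Lemma 2(b) with $\eta/2$ and a sufficiently large $m$. ∎

Say that $D$ is *$\alpha$-far* from $D_0$ if $\max_{h\in H}|c_D(h)-c_{D_0}(h)|\ge\alpha$. The last lemma is the multiplicative weights argument used by Feldman (2017).

**Lemma 4 (Learning from separating queries).** *Suppose that for every $D_0$ there is a list of at most $Q_0$ functions $Z\to[-1,1]$ such that every $D$ that is $\alpha$-far from $D_0$ has $|D\varphi-D_0\varphi|>3\tau$ for some listed $\varphi$. Then there is a proper SQ learner with excess risk $\alpha$, tolerance $\tau$ and at most $Q_0(1+2\tau^{-2}\log|Z|)$ queries.*

*Proof.* Start with $D_0$ uniform, and query its list. If every answer is within $2\tau$ of $D_0\varphi$, then $D$ is not $\alpha$-far from $D_0$. In that case, output a maximizer of $c_{D_0}$ over $H$. Its excess risk is at most $\alpha$.

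Otherwise, after changing a sign if necessary, we know a function with $D\varphi-D_0\varphi>\tau$. Replace $D_0$ by the distribution proportional to $D_0e^{\tau\varphi}$, and repeat. By Hoeffding's lemma, $\mathrm{KL}(D\|D_0)$ decreases by
$$
\tau D\varphi-\log D_0(e^{\tau\varphi})\ge\tau(D\varphi-D_0\varphi)-\tau^2/2>\tau^2/2.
$$
Its initial value is at most $\log|Z|$, which bounds the number of rounds. ∎

### S2. Proof of Theorem 1

*Upper bound.* We use the Gaussian identity behind the little Grothendieck inequality (Rietz, 1974): a unit vector $v$ satisfies $\mathrm E_g[g\,\mathrm{sign}\langle g,v\rangle]=\sqrt{2/\pi}\,v$.

Let $T$ have error $\varepsilon'$, and let $v_B$ be the average of $y_iv_{x_i}$ over $B$. Then
$$
\hat v-v_B=\sqrt{\pi/2}\ \mathrm E_g\big[g\,(T(A,B,\varphi^g_A)-\bar\varphi^g_B)\big].
$$
The coordinates of $g$ are orthonormal random variables. Bessel's inequality therefore gives
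$$
\mathrm E_P\|\hat v-v_B\|^2\le\frac\pi2\,\mathrm E_g\mathrm E_P\big(T(A,B,\varphi^g_A)-\bar\varphi^g_B\big)^2\le\frac\pi2\,\varepsilon'^2.
$$
For all $h$ simultaneously,
$$
|c_{D_B}(h)-\langle u_h,\hat v\rangle|\le\|H-M\|_\infty+\gamma_2(M)\,\|\hat v-v_B\|.
$$
The right side also bounds $\mathrm{exc}_{D_B}(\hat h)$. Taking expectations and letting $\varepsilon'$ decrease to $\mathrm{err}(P)$ yields
$$
R_{\rm pr}(P,H)\le\|H-M\|_\infty+\sqrt{\pi/2}\ \mathrm{err}(P)\,\gamma_2(M).\tag{S.1}
$$
This proves the upper bound.

*Lower bound, step 1: a dual certificate.* Fix $h_0\in H$, and let $H_0(h,x)=h(x)-h_0(x)$. Definition 2 defines a norm on all matrices; let $\Gamma_0$ be its value at $H_0$. Some entry of $H_0$ has absolute value 2, and $\gamma_2\ge\|\cdot\|_\infty$. Since $\varepsilon\le1$, this gives $\Gamma_0\ge2\varepsilon$. Also $\gamma_2(H-H_0)=1$, so
$$
\Gamma_H(\varepsilon)\le\Gamma_0+\varepsilon\le\tfrac32\Gamma_0.\tag{S.2}
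$$

The dual of this norm is $\max\{\|W\|_1,\gamma_2^*(W)/\varepsilon\}$, where $\gamma_2^*$ is the dual of $\gamma_2$. Hence some matrix $W$ satisfies
$$
\langle W,H_0\rangle=\Gamma_0,\qquad\|W\|_1\le1,\qquad\gamma_2^*(W)\le\varepsilon.
$$
The value $\gamma_2^*(W)$ is the maximum of $\sum W(h,x)\langle u_h,v_x\rangle$ over vectors in the unit ball. Semidefinite duality gives nonnegative numbers $\beta_h,\beta'_x$, with total sum $2\gamma_2^*(W)$, such that
$$
2\xi^\top W\psi\le\sum_h\beta_h\xi_h^2+\sum_x\beta'_x\psi_x^2\quad\text{for all }\xi,\psi.
$$
Replace $(\xi,\psi)$ by $(t\xi,\psi/t)$, optimize over $t$, and normalize $\beta$ and $\beta'$ to probability vectors $p$ and $\nu$. This yields
$$
(\xi^\top W\psi)^2\le\varepsilon^2\,p(\xi^2)\,\nu(\psi^2).
$$
Thus the row $W_h$ vanishes when $p_h=0$. Taking $\xi_h=\langle W_h,\psi\rangle/p_h$ gives
$$
\sum_{h:\,p_h>0}\frac{\langle W_h,\psi\rangle^2}{p_h}\le\varepsilon^2\nu(\psi^2)\quad\text{for all }\psi:X\to\mathbb R.\tag{S.3}
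$$

*Step 2: a close pair.* For $p_h>0$, define
$$
\lambda_h=\frac{p_h+\|W_h\|_1}{1+\|W\|_1},\qquad w_h=\frac{W_h}{4\lambda_h},\qquad\mu_h=|w_h|+(1-\|w_h\|_1)\nu.
$$
Then $\lambda$ is a probability vector, $\lambda_h\ge p_h/2$ and $\|w_h\|_1\le1/2$. Consequently, $\mu_h$ is a distribution on $X$ with $\mu_h\ge|w_h|$ and $\mu_h\ge\nu/2$.

Draw $h\sim\lambda$ and an independent uniform sign $s$, and put
$$
U(x,y)=\frac{\mu_h(x)}2,\qquad V(x,y)=\frac{\mu_h(x)+s\,y\,w_h(x)}2.
$$
Then $\mathrm E[V\mid U]=U$. For $\varphi:Z\to\mathbb R$, let $\psi(x)=(\varphi(x,1)-\varphi(x,-1))/2$. We have $V\varphi-U\varphi=s\langle w_h,\psi\rangle$. Conditioning on $x$ gives $\mathrm{var}_U(\varphi)\ge\mu_h(\psi^2)\ge\nu(\psi^2)/2$. By (S.3),
$$
\mathrm E(V\varphi-U\varphi)^2=\sum_h\frac{\langle W_h,\psi\rangle^2}{16\lambda_h}\le\frac{\varepsilon^2}8\,\nu(\psi^2)\le\frac{\varepsilon^2}4\,\mathrm E\,\mathrm{var}_U(\varphi).
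$$
The pair is therefore $\varepsilon/2$-close. For $m\ge3/\varepsilon^2$, the sample mean under the process of Lemma 2(a) has squared error at most $\varepsilon^2/4+2/m\le\varepsilon^2$.

*Step 3: the risk.* The sign $s$ is independent of $(h,a)$, so $\mathrm E\,c_{\hat b}(F(a))=0$ for every $F$. As a comparator, use $h$ when $s=1$ and $h_0$ when $s=-1$. This gives
$$
\mathrm E\max_{h'\in H}c_{\hat b}(h')\ge\frac12\sum_h\lambda_h\langle w_h,h-h_0\rangle=\frac{\Gamma_0}8.
$$
Lemma 2(a) and (S.2) now yield
$$
R(P,H)\ge\frac{\Gamma_0}{16}-\eta\ge\frac{\Gamma_H(\varepsilon)}{24}-\eta.
$$
Since $\eta>0$ is arbitrary, the proof is complete. ∎

### S3. Proof of Theorem 2

*Inequality (3.2).* Choose a point $x_0$ on which two hypotheses disagree, and fix a learner. Given $\varphi\in[-1,1]^I$, draw $t$ uniformly from $[-1,1]$. Give every unit the feature $x_0$, and draw independent labels with means $(\varphi_i-t)/2$. Let $f$ be the learner's prediction at $x_0$. The quantity $T=\mathrm E[f\mid A,B]$ depends on $\varphi$ only through $\varphi_A$, so it is an estimator.

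Condition on $(A,B)$, and let $r(t)$ be the probability, given $t$, that $f\ne\mathrm{sign}(\bar\varphi_B-t)$. Since $\bar\varphi_B=\frac12\int_{-1}^1\mathrm{sign}(\bar\varphi_B-t)\,dt$,
$$
|T-\bar\varphi_B|\le\int_{-1}^1r(t)\,dt.
$$
The excess risk equals $(|\bar y_B|-f\bar y_B)/2$, which is 1-Lipschitz in $\bar y_B$. Given $t$, the variable $\bar y_B$ has mean $(\bar\varphi_B-t)/2$ and variance at most $1/|B|$. The conditional expected excess risk is therefore at least
$$
\frac14\int_{-1}^1|\bar\varphi_B-t|\,r(t)\,dt-|B|^{-1/2}\ \ge\ \frac1{16}\Big(\int_{-1}^1r(t)\,dt\Big)^2-|B|^{-1/2},
$$
where the inequality uses $0\le r\le1$. The random data set is independent of $(A,B)$, so averaging over $(A,B)$ proves (3.2).

*Positive margin.* Suppose that $H$ has margin $\theta>0$, and fix $\alpha>0$. Choose a polynomial $p(t)=\sum_jp_jt^j$ that is within $\alpha$ of $\mathrm{sign}(t)$ on $\theta\le|t|\le1$. Then $M(h,x)=p(\langle u_h,v_x\rangle)$ is within $\alpha$ of $H$. It is the inner product of
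$$
\bigoplus_j\mathrm{sign}(p_j)|p_j|^{1/2}u_h^{\otimes j}\quad\text{and}\quad\bigoplus_j|p_j|^{1/2}v_x^{\otimes j},
$$
so $\gamma_2(M)\le\sum_j|p_j|$.

The proof of (S.1) also applies in a Hilbert space. In (3.1), use an approximate maximizer, and take $g$ in the span of the sampled vectors. This gives the same $\hat v$ as taking $g$ in the span of all the data vectors, because the additional component is independent and centered.

Thus $\mathrm{err}(P_t)\to0$ implies $\limsup R(P_t,H)\le\alpha$ for every $\alpha>0$. Data sets supported on $x_0$ show that $R\ge0$. Together with (3.2), this proves statement 2.

*No positive margin.* In this case, the restrictions of $H$ to finite subsets of $X$ have unbounded margin complexity. To see this, suppose that they all have margin $\theta>0$, and consider kernels on the disjoint union of $H$ and $X$ with values in $[-1,1]$. Symmetry, positive semidefiniteness and the margin inequalities are closed conditions, and any finitely many of them can be satisfied. By compactness, one kernel satisfies all of them. Then $H$ has margin $\theta$, a contradiction.

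For each $0<\varepsilon<1$, choose a finite restriction with margin complexity at least $1/\varepsilon$. By (2.1) and Theorem 1, some process has $|B|\ge3/\varepsilon^2$, error at most $\varepsilon$ and $R(P,H)\ge1/25$. Letting $\varepsilon\to0$ gives the required sequence. ∎

### S4. Proof of Theorem 3

*Part (a).* We use randomized rounding as in Impagliazzo et al. (2022). Let $D$ be the distribution of examples in the population, and let $T$ have error $\varepsilon'$. For each of the $Q$ rounds, draw an independent, uniformly shifted grid of spacing $2\tau$.

In the *ideal run*, answer a query $\varphi$ with the grid point nearest to $D\varphi$. These answers are valid, and the entire run is independent of $A$. In the *actual run*, use the same grids and random choices, but round the estimate $T(A,I,(\varphi(z_i))_{i\in A})$.

The runs coincide unless, for some query of the ideal run, the estimate and the true mean are rounded differently. That query is independent of both $A$ and the current grid. Two numbers at distance $r$ are rounded differently with probability at most $r/(2\tau)$. Hence the runs differ with probability at most $Q\varepsilon'/(2\tau)$. Misclassification rates lie in $[0,1]$, so letting $\varepsilon'$ decrease to $\mathrm{err}(P)$ proves the claim.

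*Part (b).* We verify the hypothesis of Lemma 4. Fix $D_0$, and assume that some distribution is $\alpha$-far from it, since otherwise the empty list suffices.

Following Feldman (2017), consider a game in which one player selects such a distribution $D$ and the other selects $\varphi\in\{\pm1\}^Z$. The payoff to the second player is $(D\varphi-D_0\varphi)^2$. The first strategy set is compact and the second is finite. The minimax theorem therefore applies, with finitely supported optimal strategies.

*The value exceeds $\varepsilon^2$.* Suppose otherwise. Then there is a random $D$, always $\alpha$-far from $D_0$, such that
$$
\mathrm E(D\varphi-D_0\varphi)^2\le\varepsilon^2\quad\text{for all }\varphi\in[-1,1]^Z.\tag{S.4}
$$
Here we passed from sign vectors to the cube by convexity.

Put $G_+=(D+D_0^\flat)/2$, and let $G$ equal $G_+$ or $G_+^\flat$ with equal probability. The difference between $G_+$ and the symmetric distribution $(D_0+D_0^\flat)/2$ is $(D-D_0)/2$. Thus (S.4) gives $\mathrm{var}(G\varphi)\le\varepsilon^2/4$ on the cube.

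We now use the little Grothendieck theorem in the following form (Pisier, 2012, Section 5). If a positive semidefinite quadratic form is at most $\kappa^2$ on $[-1,1]^Z$, then for some distribution $\nu$ it is at most $(\pi/2)\kappa^2\nu(\varphi^2)$ for all $\varphi$. It follows that
$$
\mathrm{var}(G\varphi)\le\frac{\pi\varepsilon^2}8\,\nu(\varphi^2).
$$
Since $G$ and $G^\flat$ have the same law, we may replace $\nu$ by $(\nu+\nu^\flat)/2$. Lemma 3 therefore applies with $\sigma^2=\pi\varepsilon^2/8$ and $\mathcal F=H$.

It remains to bound the two expectations in that lemma. Note that $c_{G_+}=(c_D-c_{D_0})/2$. For a fixed $h_0\in H$, (S.4) gives $\mathrm E|c_{G_+}(h_0)|\le\varepsilon/2$. Therefore
$$
\begin{aligned}
\mathrm E\max_hc_G(h)&=\tfrac12\,\mathrm E\Big[\max_hc_{G_+}(h)-\min_hc_{G_+}(h)\Big]\\
&\ge\tfrac12\,\mathrm E\Big[\max_h|c_{G_+}(h)|-|c_{G_+}(h_0)|\Big]\ge\frac{\alpha-\varepsilon}4\ge\frac\alpha8.
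\end{aligned}
$$
For the other expectation, draw $(x_k,y_k)$ from $G_k$. These examples are independent with the symmetric law $\mathrm EG$, so their labels are uniform signs independent of their features. Jensen's inequality and the Rademacher bound for VC classes (Vershynin, 2018, Section 8.3) give, for a universal $C_0$,
$$
\mathrm E\max_h\frac1K\sum_kc_{G_k}(h)\le\mathrm E\max_h\frac1K\sum_ky_kh(x_k)\le C_0\sqrt{\frac dK}.
$$
Take $K=\lceil256C_0^2d/\alpha^2\rceil$, so that the right side is at most $\alpha/16$. For small $\eta$, Lemma 3 gives a fixed-target process with $\mathrm{err}(P)\le\varepsilon$ and
$$
R_{\rm pr}(P,H)\ge\frac\alpha{128K}\ge\frac{c\alpha^3}d
$$
for a universal $c>0$. This contradicts the hypothesis.

*Constructing the list.* There is consequently a random $\varphi\in\{\pm1\}^Z$ with $\mathrm E(D\varphi-D_0\varphi)^2>\varepsilon^2$ for every $\alpha$-far $D$. By Hoeffding's inequality and a union bound, there are $Q_0=O(\varepsilon^{-4}\log|Z|)$ realizations such that $Q_0^{-1}\sum_j\varphi_j\varphi_j^\top$ is entrywise within $\varepsilon^2/8$ of $\mathrm E\,\varphi\varphi^\top$. Since $\|D-D_0\|_1\le2$, every $\alpha$-far $D$ satisfies
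$$
\frac1{Q_0}\sum_j(D\varphi_j-D_0\varphi_j)^2>\frac{\varepsilon^2}2.
$$
Some listed function therefore has a gap larger than $\varepsilon/\sqrt2>3\varepsilon/5$. Lemma 4 with $\tau=\varepsilon/5$ completes the proof. ∎

### S5. Proof of Theorem 4

*Part (a).* Draw $j\in[k]$ and $s\in\{\pm1\}$ uniformly. Let $G$ be the law of $(x,sh_j(x))$ for $x\sim\mu$, and let $\nu$ be $\mu$ with independent uniform labels.

The Gram matrix of $h_1,\dots,h_k$ has operator norm at most 2. With $\psi(x)=(\varphi(x,1)-\varphi(x,-1))/2$, we obtain
$$
\mathrm{var}(G\varphi)=\frac1k\sum_j\big(\mu(h_j\psi)\big)^2\le\frac2k\,\mu(\psi^2)\le\frac2k\,\nu(\varphi^2).
$$
Using $h_j$ when $s=1$ and another $h_i$ when $s=-1$ gives
$$
\mathrm E\max_hc_G(h)\ge\tfrac12(1-1/k)\ge\tfrac14.
$$
Over all classifiers,
$$
\mathrm E\max_f\frac1K\sum_{i=1}^Kc_{G_i}(f)=\mathrm E\,\mathrm E_{x\sim\mu}\Big|\frac1K\sum_{i=1}^Ks_ih_{j_i}(x)\Big|\le K^{-1/2}.
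$$
Lemma 3 with $K=64$ gives error at most $1/(8\sqrt k)+\eta$ and risk at least $2^{-11}-\eta$. Take $\eta$ small.

*Part (b).* Affine subspaces over finite fields were used for SQ separations by Feldman (2017) and Feldman and Ghazi (2017). Here we argue directly.

Planes in $\mathbb F_q^6$ shatter any three affinely independent points. The online learner that predicts $+1$ exactly on the affine hull of the earlier positive examples makes at most three mistakes. Both dimensions therefore equal three.

There are $q(q+1)$ lines in $I$. Each point lies on $q+1$ of them, and two distinct points lie on exactly one. If $\sum_i\varphi_i=0$, it follows that
$$
\mathrm E\,\bar\varphi_A^2=\frac{q\sum_i\varphi_i^2}{q^3(q+1)}.
$$
The mean squared error of the sample mean is thus the population variance divided by $q+1$. This proves the bound on $\mathrm{err}(P)$.

For the lower bound, choose a uniformly random affine map $\psi:\mathbb F_q^2\to\mathbb F_q^6$ and independent uniform labels $y_i$. Put $x_i=\psi(i)$ if $y_i=1$. If $y_i=-1$, draw $x_i$ independently and uniformly from $\mathbb F_q^6$.

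Fix a line $A$ and a unit $i\notin A$. The point $\psi(i)$ is uniform and independent of the restriction of $\psi$ to $A$. Hence $y_i$ is independent of $(z_A,x_i)$, and every learner errs on this unit with probability $1/2$. Its expected misclassification rate is at least $(1-1/q)/2$.

A plane labels the data perfectly whenever $\psi$ is injective and no negative example lies in its image. This fails with probability at most
$$
(q+1)q^{-6}+q^{-2}/2\le q^{-2}.
$$
Some perfectly labeled data set therefore has expected misclassification rate at least $1/2-1/(2q)-q^{-2}\ge1/2-1/q$. ∎

### S6. Proofs of the corollaries

*Corollary 1.* Statement 2 implies statement 1 by Theorem 3(a), applied with excess risk $\alpha/2$. Conversely, apply statement 1 at the level $c\alpha^3/(2d)$, and then use Theorem 3(b). ∎

*Corollary 2.* By Theorem 1 and (2.1), it suffices to bound $\gamma_2(H)$ from above and $\mathrm{mc}(H)$ from below. These estimates are known (see Forster et al., 2003), and we recall the arguments.

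For every matrix $W$, we have $\langle W,M\rangle\le\gamma_2(M)\|W\|_{\rm op}\sqrt{|H||X|}$. If $W$ has the sign pattern of $H$, this gives
$$
\mathrm{mc}(H)\ge\frac{\|W\|_1}{\|W\|_{\rm op}\sqrt{|H||X|}}.
$$

Every class of size at most $k$ has $\gamma_2(H)\le\sqrt k$, as is seen by taking the $u_h$ to be basis vectors. For parities on $\lfloor\log_2k\rfloor$ bits, the choice $W=H$ gives $\mathrm{mc}(H)\ge\sqrt{k/2}$.

For thresholds, let $H(j,x)=\mathrm{sign}(j-x+1/2)$ with $j,x\in[N]$. Each initial interval is a disjoint union of $O(\log N)$ dyadic intervals, and each point lies in $O(\log N)$ dyadic intervals. Hence $\gamma_2(H)=O(\log N)$. The matrix $W(j,x)=1/(j-x+1/2)$ has operator norm at most $\pi$ by Hilbert's inequality, and $\|W\|_1\asymp N\log N$. Hence $\mathrm{mc}(H)=\Omega(\log N)$. ∎

*Corollary 3.* For (a), we use the bracketing bound of Braverman et al. (2021). For every distribution on $\mathbb R^3$ and $0<\beta\le1/2$, there are $\beta^{-O(1)}$ pairs of classifiers $l\le u$, each with $\Pr(l\ne u)\le\beta$, such that every halfspace lies between the members of some pair.

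Apply this to the feature distribution of $D_0$ with $\beta=\alpha/8$. For every pair, list the functions $y\,l(x)$ and $\mathbf 1\{l(x)\ne u(x)\}$. If all listed gaps are at most $\alpha/8$, then every $h$ satisfies
$$
|c_D(h)-c_{D_0}(h)|\le\frac\alpha8+2D(l\ne u)+2D_0(l\ne u)\le\frac{7\alpha}8.
$$
Lemma 4 with $\tau=\alpha/24$ gives a proper SQ learner with $\alpha^{-O(1)}\log N$ queries. Theorem 3(a) then proves (a).

For (b), Hatami, Hosseini and Lovett (2020) constructed $N\times N$ sign matrices of sign-rank three and discrepancy $N^{-\Omega(1)}$. Margin complexity equals inverse discrepancy up to universal constants (Linial and Shraibman, 2009). Halfspaces on the corresponding points of $\mathbb R^3$ therefore have margin complexity at least $N^c$ for large $N$. Apply (2.1) and Theorem 1 with $\varepsilon=N^{-c}$. ∎
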